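# A Hybrid ADMM With Accelerated Linear Convergence to the Global Optimum of Nonconvex QCQPs That Have a Strict Primal-Dual Solution

Claude

*Autonomous unpublished manuscript*

This article develops a hybrid alternating direction method of multipliers (ADMM) for nonconvex quadratically constrained quadratic programming (QCQP). The problem is assumed to have an optimal primal-dual solution at which the Lagrangian is strongly convex once the homogenizing coordinate is fixed. Given bounds on that curvature with ratio $\kappa$, the iterates converge linearly from every starting point to the global minimizer and to a multiplier that certifies it. No rank condition on the constraints is needed, and the multiplier may be nonunique. Accuracy $\varepsilon$ is reached in $N+O(\sqrt\kappa\log(1/\varepsilon))$ iterations, where $N$ is explicit and independent of $\varepsilon$. The primal update is one linear system for equality constraints, and a strongly convex piecewise quadratic problem when inequalities are present. An extension treats problems without a homogenizing coordinate, given bounds on the scale of the solution and an equality constraint that fixes it. Finally, every equality-constrained polynomial program with a compact feasible set and a unique, second-order sufficient global minimizer is shown to convert into a larger QCQP that meets the assumption.

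## I. INTRODUCTION

Discretized trajectory optimization problems with polynomial dynamics can be written as nonconvex QCQPs by introducing intermediate variables. For a six-degree-of-freedom entry problem of this kind, Pei, Wan, Dai, and Rea [1] proposed a hybrid ADMM. It replaces each quadratic form by a bilinear form in two copies of the unknown, minimizes over one copy at a time, and averages the copies. Their main result [1, Th. V.8] asserts linear convergence to an optimal primal-dual solution under a rank assumption on the constraints.

However, two difficulties limit that statement. First, the rank assumption allows no more equality constraints than unknowns, whereas the entry problem in [1] has 3257 equalities and 3070 unknowns. Second, every Karush–Kuhn–Tucker (KKT) pair is a fixed point of the iteration, so the assertion of optimality fails as stated (Section VI). In this article, the algorithm is modified so that the conclusion holds, with an explicit rate, under an assumption that restricts neither the number nor the rank of the constraints.

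Related methods fall into two groups. The first works with the original variables and seeks stationary points. It includes consensus ADMM for QCQP [2], ADMM for multiaffine constraints [3], and linearized augmented Lagrangian methods [4], [5], the last of which assume uniformly independent constraint gradients. The authors in [6] obtain a linear rate and a local minimizer when the constraints have a linear block of full row rank and sufficiently small quadratic terms. These results do not give global optimality.

The second group uses the semidefinite relaxation. When the relaxation has a unique solution of rank one, interior point methods [7] find the global optimum, at the cost of a matrix variable. Low-rank factorizations can have spurious second-order points even in this case [8]. Spectral bundle methods converge linearly under strict complementarity if they retain as many eigenvectors as the largest nullity of an optimal dual slack matrix [9], and this nullity can be large when constraints are redundant. The closest work is that of Wang and Kılınç-Karzan [10]. They observed that a strictly complementary multiplier yields a strongly convex minimax problem in the original variables, which they solve at an accelerated linear rate. Their method takes its certificate from a separate dual algorithm, which has to approach such a multiplier, and it computes each proximal step by an inner iteration.

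The method given here requires only that one such multiplier exist, and it uses no separate dual solver. Its analysis rests on an exact identity that links bilinear splitting with averaging. Several ingredients are borrowed. The momentum is Nesterov's [11], and its combination with linearized constraints is due to Zhang and Lan [12] in the convex case. The multiplier update is of the linearized-residual type in [4]. The safeguard is a relaxation step for linear inequalities [13]. The conversion in Section IV builds on Lasserre's hierarchy [14] and Nie's finite convergence argument [15].

The contributions are the following:

1) a hybrid ADMM that converges linearly from every starting point to a globally optimal primal-dual solution whenever a strict one exists (Assumption III.1), with no constraint qualification;
2) a last-iterate bound with an explicit additive delay and an accelerated ratio, in which no error bound constant or least singular value of the constraint Jacobian appears;
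3) a conversion that produces a strict solution for compact equality-constrained polynomial programs with a unique, second-order sufficient global minimizer.

Section II fixes the notation, and Section III states the problem and the assumption. Section IV gives the conversion. Section V presents the algorithm and its analysis. Section VI gives examples and limitations, and Section VII concludes. The longer proofs are in the Appendices.

## II. PRELIMINARY AND NOTATIONS

### A. Notations

Norms are Euclidean or spectral, and arithmetic is exact. For a symmetric matrix $H$, write $H[w]=w^THw$. Let $\mathcal E$ and $\mathcal I$ index the equality and inequality constraints, and let $\Pi$ be the projection onto $\mathcal K=\mathbb R^{\mathcal E}\times\mathbb R_+^{\mathcal I}$. Given symmetric $n\times n$ matrices $A_0,A_i$ and a vector $a=(a_i)$, $i\in\mathcal E\cup\mathcal I$, set

$$q(x,z)=(x^TA_iz)_i,\qquad c(z)=q(z,z)-a,\qquad H(\Lambda)=A_0+\sum_i\Lambda_iA_i .$$

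Fix $L>0$ such that $\|\sum_i\Lambda_iA_i\|\le L\|\Lambda\|$ for all $\Lambda$. Any $L\ge(\sum_i\|A_i\|^2)^{1/2}$ will do. Then $\|q(u,u)\|\le L$ for unit vectors $u$.

For a unit vector $g$, let $\mathcal P=\{z:g^Tz=1\}$ and $P=I-gg^T$. The restriction of the quadratic form $H(\Lambda)$ to $g^\perp$ is denoted by $\hat H(\Lambda)$. A sequence converges R-linearly if its error is bounded by a decaying geometric sequence.

### B. Known Results

- **(F1)** The distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining linear relations [16].
- **(F2)** If the common real zero set of polynomials $h_i$ is compact, every polynomial positive on it is a sum of squares modulo the ideal generated by the $h_i$ [17].
- **(F3)** Suppose a polynomial is nonnegative on the ball $\|\xi\|\le R$, and its only zero there is an interior point with positive definite Hessian. Then it equals $s_0+s_1(R^2-\|\xi\|^2)$ for sums of squares $s_0,s_1$ [18], [19].

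## III. PROBLEM FORMULATION

### A. Optimal Primal-Dual Solutions

The QCQP considered in [1] is

$$\min_{z\in\mathbb R^n}A_0[z]\quad\text{subject to}\quad c_i(z)=0,\ i\in\mathcal E,\qquad c_i(z)\le0,\ i\in\mathcal I. \tag{1}$$

Its Lagrangian is $\mathcal L(z,\Lambda)=H(\Lambda)[z]-a^T\Lambda$. A pair $(z^*,\Lambda^*)$ is an *optimal primal-dual solution* if $z^*$ is feasible, $\Lambda^*\in\mathcal K$, and

$$(\Lambda^*)^Tc(z^*)=0,\qquad H(\Lambda^*)z^*=0,\qquad H(\Lambda^*)\succeq0. \tag{2}$$

These conditions say that the primal and dual optima are attained and equal. The pair is called *strict* if $z^*\ne0$ and $H(\Lambda^*)$ has rank $n-1$.

### B. Normalized Form

A QCQP with linear terms is brought into the form (1) by a homogenizing constraint $(g^Tz)^2=1$. By sign symmetry, this constraint can be removed from the list and replaced by $z\in\mathcal P$:

$$\min_{z\in\mathcal P}A_0[z]\quad\text{subject to}\quad c_i(z)=0,\ i\in\mathcal E,\qquad c_i(z)\le0,\ i\in\mathcal I. \tag{3}$$

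When the removed constraint is given the multiplier $-H(\Lambda^*)[z^*]$, conditions (2) become

$$(\Lambda^*)^Tc(z^*)=0,\qquad PH(\Lambda^*)z^*=0,\qquad \hat H(\Lambda^*)\succeq0, \tag{4}$$

and strictness becomes $\hat H(\Lambda^*)\succ0$. With $f^*=A_0[z^*]$, it follows from (4) that

$$\mathcal L(z,\Lambda^*)-f^*=H(\Lambda^*)[z-z^*],\qquad z\in\mathcal P. \tag{5}$$

Since $A_0[z]\ge\mathcal L(z,\Lambda^*)$ at feasible points, $z^*$ is a global minimizer. It is the only one in the strict case.

**Assumption III.1** Problem (3) has a strict optimal primal-dual solution $(z^*,\Lambda^*)$.

Numbers $0<\alpha\le\beta$ are called *valid* if

$$\alpha I\preceq\hat H(\Lambda^*)\preceq\beta I, \tag{6}$$

and $\kappa=\beta/\alpha$. The assumption concerns a single multiplier. The objective and all constraints may be nonconvex, and nonglobal local minimizers may exist. The other multipliers at $z^*$ may form an unbounded set and may have indefinite Hessians.

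## IV. PROBLEM CONVERSION INTO A QCQP

Because redundant constraints are allowed, they can be added to enforce Assumption III.1. Consider a polynomial program with a nonempty compact feasible set,

$$\min_\xi f(\xi)\quad\text{subject to}\quad h(\xi)=0. \tag{7}$$

A feasible point $\xi^*$ is *second-order sufficient* if, for some $\mu$, the function $f+\mu^Th$ is stationary at $\xi^*$ and its Hessian there is positive definite on $\ker h'(\xi^*)$.

By (F2), for large $R$ there are polynomials $t_j$ with $\|\xi\|^2+\sum_jt_j(\xi)^2=R^2$ on the feasible set. Append the $t_j$ as variables, together with their defining equations and this identity. Uniqueness of the minimizer is preserved. So is second-order sufficiency, with zero multipliers for the new equations. We may therefore suppose that $\|\xi\|^2-R^2$ is one of the $h_i$.

Let $2d$ be at least the degrees of $f$ and $h$, and let $[\xi]$ be the vector of monomials of degree at most $d$. Let $J_d$ be the span of the products $\xi^\gamma h_i$ of degree at most $2d$. The *conversion of order $d$* is the instance of (3) in which:

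- $g$ selects the constant monomial;
- $A_0$ satisfies $[\xi]^TA_0[\xi]=f(\xi)$;
- the constraints are $A_i[z]=0$, where the $A_i$ span the symmetric matrices $A$ with $[\xi]^TA[\xi]\in J_d$.

These constraints include all quadratic relations among the monomials. Hence the feasible points are exactly the vectors $[\xi]$ with $h(\xi)=0$.

**PROPOSITION IV.1** If the global minimizer of (7) is unique and second-order sufficient, then the conversion of order $d$ satisfies Assumption III.1 for all sufficiently large $d$.

PROOF See Appendix A. ■

## V. HYBRID ADMM FOR NONCONVEX QCQPS

### A. Framework of Hybrid ADMM

Set

$$\delta=\frac\alpha4,\qquad \tau=\frac1{4\sqrt\kappa},\qquad r=\frac\delta L .$$

The state consists of $z,v\in\mathcal P$, a multiplier $\Lambda\in\mathcal K$, and an accumulated penalty $\sigma>0$. For a constraint penalty $\zeta>0$, define the frozen copy, the consensus multiplier, and the consensus penalty by

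$$y=(1-\tau)z+\tau v,\qquad \nu=\frac{\delta\sigma}\zeta(y-v),\qquad \zeta_1=\frac{\delta(\sigma+\zeta)}{2\zeta}.$$

One step consists of

$$x=\arg\min_{x\in\mathcal P}\Big\{x^TA_0y+\nu^T(x-y)+\frac{\zeta_1}2\|x-y\|^2+\frac1{2\zeta}\big\|\Pi\big(\Lambda+\zeta(q(x,y)-a)\big)\big\|^2\Big\}, \tag{8a}$$

$$\Lambda^+=\Pi\big(\Lambda+\zeta(q(x,y)-a)\big), \tag{8b}$$

$$v^+=\frac{x+y}2,\qquad \sigma^+=\sigma+\zeta,\qquad z^+=\frac{\sigma z+\zeta v^+}{\sigma^+}. \tag{8c}$$

Update (8a) is the bilinear block minimization of [1], with the inequality terms in projected form. Let $b_i=PA_iy$. Let $\Gamma_i=1$ if $i\in\mathcal E$ or $\Lambda_i^+>0$, and $\Gamma_i=0$ otherwise. Then

$$x=y-\Big(\zeta_1I+\zeta\sum_i\Gamma_ib_ib_i^T\Big)^{-1}\Big(PA_0y+\nu+\sum_i\Gamma_i\big(\Lambda_i+\zeta c_i(y)\big)b_i\Big).$$

For equality constraints, this is a closed form. With inequalities, $\Gamma$ depends on the new point, and (8a) is solved as a strongly convex piecewise quadratic problem.

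Unlike in [1], the copies are averaged after every block minimization, the multiplier uses the residual before averaging, and $\nu$ carries momentum. Two safeguards are also added.

First, suppose a unit vector $u\perp g$ has $H(\Lambda)[u]\le3\delta$ or $H(\Lambda)[u]\ge\beta+\delta$. Then the multiplier is corrected by the *cut*

$$\Lambda\leftarrow\Pi\Big(\Lambda\pm\frac\delta{L^2}q(u,u)\Big), \tag{9}$$

with the plus sign in the first case and the minus sign in the second. Two attempted Cholesky factorizations either produce such a vector or confirm that

$$3\delta I\prec\hat H(\Lambda)\prec(\beta+\delta)I. \tag{10}$$

Second, a penalty $\zeta$ is said to *pass* if (8b) gives $\|\Lambda^+-\Lambda\|\le r$. The algorithm uses a passing value $\zeta=2^{-j}\tau\sigma$, with integer $j\ge0$, such that either $j=0$ or $2\zeta$ fails. It is found by trying $j=0,1,2,4,\dots$ and then bisecting between a failing and a passing exponent. The step is *full* if $j=0$ and *short* otherwise.

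**Algorithm 1: Safeguarded hybrid ADMM.**

**Input:** the data of (3) and parameters $\alpha,\beta$.

**Initialization:** any $z^0=v^0\in\mathcal P$, $\Lambda^0\in\mathcal K$, and $\sigma_0>0$.

For $k=0,1,2,\dots$:

1. Starting from $\Lambda^k$, apply cuts (9) until (10) holds.
2. Form $y^k$ and select $\zeta$ as described above.
3. Apply (8) to obtain $z^{k+1},v^{k+1},\Lambda^{k+1},\sigma_{k+1}$.

### B. Convergence Analysis of the Hybrid ADMM Algorithm

If $w=(x+y)/2$, the bilinear Lagrangian $x^TH(\Lambda)y-a^T\Lambda$ equals

$$\ell(w,\Lambda):=(2w-y)^TH(\Lambda)y-a^T\Lambda=\mathcal L(w,\Lambda)-H(\Lambda)[w-y]. \tag{11}$$

Thus, at the average, the splitting error depends on the constraints only through $H(\Lambda)$. For any $\bar\Lambda$ such that $(z^*,\bar\Lambda)$ is an optimal primal-dual solution, define

$$U(\bar\Lambda)=\|\Lambda-\bar\Lambda\|^2+2\sigma\big(H(\bar\Lambda)[z-z^*]+\delta\|v-z^*\|^2\big)\ge0,$$

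and let $U^+$ be its value after a step.

**LEMMA V.1** Let $(z^*,\bar\Lambda)$ be an optimal primal-dual solution of (3) with $\hat H(\bar\Lambda)\preceq2\beta I$. If $0<\zeta\le\tau\sigma$ and $\hat H(\Lambda^+)\succeq2\delta I$, then

$$U^+(\bar\Lambda)\le U(\bar\Lambda)-\|\Lambda^+-\Lambda\|^2-D+2\zeta(\Lambda^+)^Tc(z^*), \tag{12}$$

where the last term is nonpositive and

$$D=\delta\sigma\|v^+-v\|^2+2\delta\zeta\big(\|v^+-y\|^2+\|y-z^*\|^2\big).$$

PROOF See Appendix B. ■

By (10) and $Lr=\delta$, every step of Algorithm 1 satisfies $\hat H(\Lambda^+)\succeq2\delta I$. The next lemma shows that each use of a safeguard lowers the potential by a fixed amount.

**LEMMA V.2** The search for $\zeta$ always terminates. If Assumption III.1 holds and $\alpha,\beta$ are valid, each cut decreases $U(\Lambda^*)$ by at least $r^2$, and each short step decreases it by at least $r^2/8$.

PROOF See Appendix C. ■

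**THEOREM V.3** Let Assumption III.1 hold and let $\alpha,\beta$ be valid. For any initialization, put

$$\bar U=\|\Lambda^0-\Lambda^*\|^2+3\beta\sigma_0\|z^0-z^*\|^2,\qquad N=\frac{128L^2\bar U}{\alpha^2}.$$

Then Algorithm 1 has the following properties.

1) The total number of cuts and short steps is at most $N$.

2) For every $k\ge0$,
$$\|z^k-z^*\|^2\le\frac{\bar U}{2\alpha\sigma_0}\Big(1+\frac1{4\sqrt\kappa}\Big)^{N-k}. \tag{13}$$

3) The sequence $(z^k,\Lambda^k)$ converges R-linearly to a strict optimal primal-dual solution $(z^*,\Lambda^\infty)$.

4) A full step solves (8a) once. A short step at iteration $k$ solves it $O(\log(k+2))$ times, with a constant that depends on the data and the initialization.

PROOF See Appendix D. ■

Since $\log(1+\tau)\ge1/(5\sqrt\kappa)$, bound (13) gives $\|z^k-z^*\|\le\varepsilon$ whenever

$$k\ge N+5\sqrt\kappa\,\log\frac{\bar U}{2\alpha\sigma_0\varepsilon^2}.$$

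The explicit ratio applies to the primal iterates; the ratio for the multipliers is not made explicit. Under the hypotheses of Proposition IV.1, the theorem gives linear convergence to the global minimizer of (7) with closed-form updates.

For primal convergence, valid parameters need not be known.

**COROLLARY V.4** Let Assumption III.1 hold. For $m=1,2,\dots$, run Algorithm 1 with $\alpha=2^{-m}$ and $\beta=2^m$, always from the same initialization. Move to $m+1$ as soon as one of the following exceeds $16^m$: the number of cuts and short steps, $\|\Lambda^k\|^2$, or $\sigma_k(\|v^{k+1}-v^k\|^2+\|v^{k+1}-y^k\|^2)$. Then some run never ends, and its iterates $z^k$ converge R-linearly to $z^*$.

PROOF See Appendix D. ■

### C. Problems Without a Homogenizing Constraint

Suppose now that (1) has a strict optimal primal-dual solution. Choose a unit vector $g$ and numbers $s_\pm$ such that

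$$0<s_-<s^*:=(g^Tz^*)^2<s_+. \tag{14}$$

Such numbers exist for almost every $g$. Put $\chi=s_+/s_-$ and $w^*=z^*/(g^Tz^*)\in\mathcal P$. The kernel of $H(\Lambda^*)$ meets $g^\perp$ only at zero, so valid $\alpha,\beta$ exist.

The algorithm now estimates the direction $w^*$ and the scale $s^*$ together. Define

$$\rho(w)=\delta\|w-y\|^2+\frac{\delta\sigma}\zeta\|w-v\|^2. \tag{15}$$

In place of (8), let $(v^+,s)$ minimize

$$s\big((2w-y)^TA_0y+\rho(w)\big)+\frac1{2\zeta}\big\|\Pi\big(\Lambda+\zeta(s\,q(2w-y,y)-a)\big)\big\|^2 \tag{16}$$

over $(w,s)\in\mathcal P\times[s_-,s_+]$. This problem is convex in the variable $sw$. With an additional weight that starts at $\omega_0=s_-\sigma_0$, set

$$\Lambda^+=\Pi\big(\Lambda+\zeta(s\,q(2v^+-y,y)-a)\big),\qquad\sigma^+=\sigma+\zeta,$$

$$\omega^+=\omega+\zeta s,\qquad z^+=\frac{\omega z+\zeta sv^+}{\omega^+}.$$

The cuts are unchanged. The full penalty is $\zeta=\tau\sigma/\chi$. If it fails, bisection is used to find a smaller $\zeta$ with $r/2\le\|\Lambda^+-\Lambda\|\le r$.

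**THEOREM V.5** Suppose that (1) has a strict optimal primal-dual solution, that (6) and (14) hold, and that $a_i\ne0$ for some $i\in\mathcal E$. For any initialization, put

$$\bar U=\|\Lambda^0-\Lambda^*\|^2+3\beta s_+\sigma_0\|z^0-w^*\|^2,\qquad N=\frac{128L^2\bar U}{\alpha^2}.$$

The modified algorithm makes at most $N$ cuts and short steps, and

$$\|z^k-w^*\|^2\le\frac{\bar U}{2\alpha s_-\sigma_0}\Big(1+\frac1{4\chi\sqrt\kappa}\Big)^{N-k}. \tag{17}$$

If $s_k$ is the scale computed at iteration $k$, then $(\sqrt{s_k}\,z^k,\Lambda^k)$ converges R-linearly to an optimal primal-dual solution of (1).

PROOF See Appendix E. ■

## VI. EXAMPLES AND LIMITATIONS

### A. Examples

1) *The original iteration need not reach an optimum.* Minimize $z_1^2+2z_2^2$ subject to $\|z\|^2=1$. Assumptions V.2 and V.3 of [1] hold. Take both copies equal to $(0,1)^T$, the constraint multiplier equal to $-2$, and the consensus multiplier equal to zero. All residuals and both block gradients vanish. The iteration of [1] therefore stays at this point for all penalties, with value $2$ instead of $1$. Theorem V.5 applies to this problem, because $H(-1)=\operatorname{diag}(0,1)$.

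2) *Assumption III.1 allows spurious local minimizers.* Minimize $\xi$ subject to $\xi^2=1$, with $z=(1,\xi)^T$. Here $\hat H(\Lambda)=\Lambda$, and $(\xi,\Lambda)=(-1,1/2)$ is strict. The point $\xi=1$ is an isolated local minimizer with multiplier $-1/2$. With valid parameters, Algorithm 1 converges to $\xi=-1$ even when started from this KKT pair.

3) *Existence of an optimal primal-dual solution alone does not make the problem tractable.* Take $A_0=0$ and the constraints $z_i^2=1$ and $(b^Tz)^2=0$, with $b$ an integer vector. Every feasible point satisfies (2) with $\Lambda^*=0$. Rounding a point within distance $1/2$ of a solution solves the partition problem. Hence no method finds such a point in polynomial time on all these instances unless $\mathrm P=\mathrm{NP}$.

### B. Limitations

Without constraints, Algorithm 1 is a gradient-based method for a strongly convex quadratic. In large dimension, the order $\sqrt\kappa\log(1/\varepsilon)$ cannot be improved for such methods [11]. No optimality is claimed for $N$. Interior point methods for the semidefinite relaxation depend more mildly on conditioning.

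Assumption III.1 is not implied by the assumptions of [1], and it has not been verified for the entry problem studied there. Proposition IV.1 gives no bound on $d$. No numerical experiments are reported.

## VII. CONCLUSION

A hybrid ADMM with reordered averaging, momentum, and two safeguards converges linearly from every starting point to the global solution of a normalized QCQP that has a strict primal-dual solution. With valid curvature bounds, the safeguards act at most an explicit number of times. The primal convergence ratio depends only on those bounds, however redundant the constraints are. This tolerance of redundancy allows the result to reach the polynomial programs of Proposition IV.1.

## APPENDIX A: PROOF OF PROPOSITION IV.1

Let $\xi^*$ be the minimizer, $f^*=f(\xi^*)$, and $e=\xi-\xi^*$. Let $\mathcal Q_d$ be the cone of polynomials that are a sum of squares of degree at most $2d$ plus an element of $J_d$. Consider

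$$p_t=f-f^*+\mu^Th+t\|h\|^2 .$$

This polynomial and its gradient vanish at $\xi^*$. By second-order sufficiency, its Hessian there is positive definite for some $t=t_0$. Since $p_t$ is nondecreasing in $t$, there is an open neighborhood of $\xi^*$ on which all $p_t$ with $t\ge t_0$ are positive except at $\xi^*$.

At every other point of the ball $\|\xi\|\le R+1$, we have $p_t>0$ for large $t$, because either $h\ne0$ or $f>f^*$. By monotonicity and compactness, one value of $t$ serves for all these points. Thus $p_t\ge2\epsilon\|e\|^2$ on the ball for some $\epsilon>0$.

Apply (F3) to $p_t-\epsilon\|e\|^2$. Modulo the constraints, $(R+1)^2-\|\xi\|^2$ equals the positive constant $2R+1$. Therefore

$$f-f^*-\epsilon\|e\|^2\in\mathcal Q_d\quad\text{for all large }d. \tag{18}$$

Put $\psi=\|e\|^2/(4R^2)$. Since $\|\xi^*\|=R$,

$$4R^2(1-\psi)=\|\xi+\xi^*\|^2-2(\|\xi\|^2-R^2).$$

Hence $\psi-\psi^j=(1-\psi)(\psi+\dots+\psi^{j-1})\in\mathcal Q_d$ for $1\le j\le d$. Adding $4R^2\epsilon/d$ times each of these polynomials to (18) gives

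$$f-f^*-\frac{4R^2\epsilon}d\sum_{j=1}^d\psi^j\in\mathcal Q_d .$$

The sum $\sum_j\psi^j$ is a combination, with positive coefficients, of the squares of all $e^\gamma$ with $1\le|\gamma|\le d$. These are $n-1$ linearly independent polynomials, where $n$ is the length of $[\xi]$. Consequently, $f-f^*-[\xi]^TG[\xi]\in J_d$ for some $G\succeq0$ of rank at least $n-1$.

Evaluation at $\xi^*$ shows that $z^*=[\xi^*]$ spans $\ker G$. The matrix $A_0-f^*gg^T-G$ lies in the span of the constraint matrices, so $H(\Lambda^*)=G+f^*gg^T$ for some $\Lambda^*$. Then (4) holds, and $\hat H(\Lambda^*)\succ0$ because $g^Tz^*=1$. ■

## APPENDIX B: PROOF OF LEMMA V.1

*Primal update.* Under the substitution $x=2w-y$, the two consensus terms in (8a) equal $\rho(w)$ of (15) up to a constant. The gradient of $\frac12\|\Pi(\cdot)\|^2$ is $\Pi(\cdot)$. Thus $v^+$ minimizes $\ell(\cdot,\Lambda^+)+\rho$ on $\mathcal P$, that is,

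$$PH(\Lambda^+)y+\delta(v^+-y)+\frac{\delta\sigma}\zeta(v^+-v)=0. \tag{19}$$

The minimized function is quadratic with Hessian $(2\delta\sigma^+/\zeta)I$. Its value at $z^*$ therefore exceeds its minimum by $(\delta\sigma^+/\zeta)\|v^+-z^*\|^2$. By (11) and $\hat H(\Lambda^+)\succeq2\delta I$,

$$\ell(z^*,\Lambda^+)\le f^*+(\Lambda^+)^Tc(z^*)-2\delta\|y-z^*\|^2 .$$

Combining these facts yields

$$\begin{aligned}\ell(v^+,\Lambda^+)+\rho(v^+)\le{}&f^*+(\Lambda^+)^Tc(z^*)-\delta\|y-z^*\|^2\\&+\frac\delta\zeta\big(\sigma\|v-z^*\|^2-\sigma^+\|v^+-z^*\|^2\big).\end{aligned} \tag{20}$$

*Multiplier update.* The projection inequality for (8b), tested at $\bar\Lambda\in\mathcal K$, gives

$$\begin{aligned}2\zeta\big(\ell(v^+,\bar\Lambda)-\ell(v^+,\Lambda^+)\big)&\le2(\Lambda^+-\Lambda)^T(\bar\Lambda-\Lambda^+)\\&=\|\Lambda-\bar\Lambda\|^2-\|\Lambda^+-\bar\Lambda\|^2-\|\Lambda^+-\Lambda\|^2.\end{aligned} \tag{21}$$

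*Averaging.* Write $\bar H=H(\bar\Lambda)$, $F(w)=\bar H[w-z^*]$, and $l(w)=\ell(w,\bar\Lambda)-f^*$. The function $l$ is affine. By (5) and (11), $F(w)=l(w)+\bar H[w-y]$ on $\mathcal P$. Hence

$$\sigma^+F(z^+)-\sigma F(z)-\zeta l(v^+)=\sigma^+\bar H[z^+-y]-\sigma\tau^2\bar H[z-v].$$

Let $\theta=\zeta/\sigma^+\le\tau$. Then $z^+-y=\theta(v^+-v)+(\tau-\theta)(z-v)$, and convexity of $\bar H[\cdot]$ on $g^\perp$ gives

$$\bar H[z^+-y]\le\tau\theta\,\bar H[v^+-v]+\tau(\tau-\theta)\bar H[z-v].$$

Moreover, $\sigma^+(\tau-\theta)=\tau\sigma-(1-\tau)\zeta\le\tau\sigma$. It follows that

$$\sigma^+F(z^+)-\sigma F(z)\le\zeta l(v^+)+2\beta\tau\zeta\|v^+-v\|^2. \tag{22}$$

Finally, $2\beta\tau\zeta\le2\beta\tau^2\sigma=\delta\sigma/2$. Adding $2\zeta$ times (20), inequality (21), and twice (22) gives (12). The last term of (12) is nonpositive because $z^*$ is feasible and $\Lambda^+\in\mathcal K$. ■

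## APPENDIX C: PROOF OF LEMMA V.2

*Cuts.* We have $q(u,u)^T(\Lambda-\Lambda^*)=H(\Lambda)[u]-H(\Lambda^*)[u]$. By (6), this is at most $-\delta$ for a cut with the plus sign, and at least $\delta$ for a cut with the minus sign. Since $\Pi$ is nonexpansive and $\|q(u,u)\|\le L$, the squared distance to $\Lambda^*$ decreases by at least $2\delta^2/L^2-\delta^2/L^2=r^2$. The other terms of $U$ are unchanged.

*Termination of the search.* During the search, $y,v,\Lambda,\sigma$ are fixed. Equip pairs with the Hilbert norm

$$\|(w,\Lambda')\|_\sigma^2=2\delta\sigma\|w\|^2+\|\Lambda'\|^2 .$$

The function $\ell(w,\Lambda')+\delta\|w-y\|^2$ is convex-concave on $\mathcal P\times\mathcal K$. Its saddle operator in this inner product is

$$T(w,\Lambda')=\Big(\frac{PH(\Lambda')y+\delta(w-y)}{\delta\sigma},\ a-q(2w-y,y)+\mathcal N_{\mathcal K}(\Lambda')\Big),$$

where $\mathcal N_{\mathcal K}$ is the normal cone. This operator is monotone and does not depend on $\zeta$. By (19) and (8b), the displacement $p_\zeta=(v^+-v,\Lambda^+-\Lambda)$ satisfies $-p_\zeta/\zeta\in T((v,\Lambda)+p_\zeta)$.

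Let $t\in T(v,\Lambda)$ be the element obtained by choosing zero in the normal cone. Monotonicity gives $\langle-p_\zeta/\zeta-t,p_\zeta\rangle_\sigma\ge0$, so

$$\|p_\zeta\|_\sigma\le\zeta\|t\|_\sigma. \tag{23}$$

Thus all sufficiently small penalties pass, and the search terminates.

*Short steps.* Monotonicity also gives $\langle p_{2\zeta}-2p_\zeta,\ p_\zeta-p_{2\zeta}\rangle_\sigma\ge0$. By the Cauchy–Schwarz inequality,

$$\big(\|p_{2\zeta}\|_\sigma-\|p_\zeta\|_\sigma\big)\big(\|p_{2\zeta}\|_\sigma-2\|p_\zeta\|_\sigma\big)\le0,$$

and hence $\|p_{2\zeta}\|_\sigma\le2\|p_\zeta\|_\sigma$. In a short step, $2\zeta$ fails, so $\|p_\zeta\|_\sigma>r/2$. By (12), the potential decreases by at least

$$\|\Lambda^+-\Lambda\|^2+\delta\sigma\|v^+-v\|^2\ge\tfrac12\|p_\zeta\|_\sigma^2\ge r^2/8 .\qquad■$$

## APPENDIX D: PROOFS OF THEOREM V.3 AND COROLLARY V.4

*Parts 1 and 2.* The potential $U(\Lambda^*)$ is nonnegative and initially at most $\bar U$. By Lemmas V.1 and V.2, it never increases, and there are at most $8\bar U/r^2=N$ cuts and short steps. A full step multiplies $\sigma$ by $1+\tau$, and no operation decreases $\sigma$. Thus $\sigma_k\ge\sigma_0(1+\tau)^{k-N}$. Also,

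$$\|\Lambda^k-\Lambda^*\|^2+2\sigma_k\big(\alpha\|z^k-z^*\|^2+\delta\|v^k-z^*\|^2\big)\le\bar U. \tag{24}$$

These two inequalities imply (13).

*Part 3.* For large $k$, there are no cuts, all steps are full, and $\Lambda^k$ satisfies (10). By (24), the multipliers are bounded, and $z^k,v^k,y^k$ are within $O(\sigma_k^{-1/2})$ of $z^*$. Since $\zeta=\tau\sigma_k$, relations (19) and (12) give, respectively,

$$\|PH(\Lambda^{k+1})z^*\|=O(\sigma_k^{-1/2}),\qquad |(\Lambda^{k+1})^Tc(z^*)|\le\frac{\bar U}{2\tau\sigma_k}.$$

Apply (F1) to the polyhedron

$$\mathcal M=\{\Lambda\in\mathcal K:\ PH(\Lambda)z^*=0,\ \Lambda^Tc(z^*)=0\}.$$

This yields $\operatorname{dist}(\Lambda^k,\mathcal M)^2=O(1/\sigma_k)$. By (10), for large $k$ the point of $\mathcal M$ nearest to $\Lambda^k$ lies in

$$\mathcal M'=\{\Lambda\in\mathcal M:\ 0\preceq\hat H(\Lambda)\preceq2\beta I\}.$$

Lemma V.1 applies to every $\bar\Lambda\in\mathcal M'$. Let $W_k$ be the infimum of $U(\bar\Lambda)$ over $\mathcal M'$ at iteration $k$, and let $D_k$ be the corresponding value of $D$. Then

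$$0\le W_{k+1}\le W_k-\|\Lambda^{k+1}-\Lambda^k\|^2-D_k. \tag{25}$$

The identities

$$v-z^*=(v-v^+)+(v^+-y)+(y-z^*),\qquad(1-\tau)(z-z^*)=(y-z^*)-\tau(v-z^*)$$

show that $\sigma_k(\|z^k-z^*\|^2+\|v^k-z^*\|^2)$ is at most a constant times $D_k$. Evaluating $U$ at the nearest point of $\mathcal M$ therefore gives $W_k\le C(D_k+1/\sigma_k)$ for some $C>1$. By (25),

$$W_{k+1}\le(1-1/C)W_k+1/\sigma_k .$$

Since $\sigma_k$ grows geometrically, $W_k$ tends to zero R-linearly. By (25), so does $\|\Lambda^{k+1}-\Lambda^k\|$. Hence $\Lambda^k$ converges R-linearly to some $\Lambda^\infty\in\mathcal M$, and $\hat H(\Lambda^\infty)\succeq3\delta I$ by (10).

*Part 4.* Bound (24) also holds after the cuts, and $\sigma_k\ge\sigma_0$. Thus $\|t\|_\sigma$ in (23) is bounded uniformly in $k$, and all penalties below a fixed positive number pass. As $\sigma_k\le2^k\sigma_0$, all exponents $j\ge k+O(1)$ pass. Doubling and bisection therefore need $O(\log(k+2))$ trials. ■

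*Proof of Corollary V.4.* For large $m$, the parameters are valid, $\bar U=O(2^m)$, and $N=O(8^m)$. By (24), the other two monitored quantities are $O(2^m)$ and $O(4^m)$. Hence some run never ends.

Consider that run, whether or not its parameters are valid. It has finitely many cuts and short steps, so $\sigma_k$ grows geometrically. The third test then shows that $v^k$ and $y^k$ converge R-linearly to a common limit $\bar z$. The same holds for $z^k=(y^k-\tau v^k)/(1-\tau)$.

The multipliers are bounded; let $\bar\Lambda$ be a cluster point. By (19) and (10), $PH(\bar\Lambda)\bar z=0$ and $\hat H(\bar\Lambda)\succ0$. Update (8b) gives

$$q_i(x,y)-a_i\le(\Lambda_i^+-\Lambda_i)/\zeta,$$

with equality if $i\in\mathcal E$ or $\Lambda_i^+>0$. The right side tends to zero, so $\bar z$ is feasible and $\bar\Lambda^Tc(\bar z)=0$. Thus $(\bar z,\bar\Lambda)$ satisfies (4), and $\bar z=z^*$ by uniqueness. ■

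## APPENDIX E: PROOF OF THEOREM V.5

Define

$$\ell_s(w,\Lambda')=s(2w-y)^TH(\Lambda')y-a^T\Lambda',\qquad\phi(w)=(2w-y)^TH(\Lambda^+)y+\rho(w).$$

Problem (16) has a minimizer by coercivity. Its first-order conditions state that $v^+$ minimizes $\phi$ on $\mathcal P$, which is (19), and that

$$(s'-s)\phi(v^+)\ge0\quad\text{for all }s'\in[s_-,s_+]. \tag{26}$$

*The search terminates.* These conditions and the multiplier update show that $((v^+,s),\Lambda^+)$ is a saddle point of $\zeta(\ell_s(w,\Lambda')+s\rho(w))-\frac12\|\Lambda'-\Lambda\|^2$. Minimizing over $(w,s)$, we find that $\Lambda^+$ maximizes

$$\zeta\big(\min\{s_-\Phi,\ s_+\Phi\}-a^T\Lambda'\big)-\tfrac12\|\Lambda'-\Lambda\|^2$$

over $\Lambda'\in\mathcal K$, where

$$\Phi=(2v-y)^TH(\Lambda')y+\delta\|v-y\|^2-\frac{\zeta\|PH(\Lambda')y+\delta(v-y)\|^2}{\delta(\sigma+\zeta)}.$$

The maximized function is $1$-strongly concave in $\Lambda'$ and jointly continuous in $(\Lambda',\zeta)$ for $\zeta\ge0$. Its maximizer is therefore continuous in $\zeta$ and equals $\Lambda$ at $\zeta=0$. Hence the bisection terminates.

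*Descent.* Let $(z^*,\bar\Lambda)$ be an optimal primal-dual solution of (1) with $\hat H(\bar\Lambda)\preceq2\beta I$. Then $f^*=-a^T\bar\Lambda$. By (26),

$$s\phi(v^+)\le s^*\phi(v^+)=s^*\Big(\phi(w^*)-\frac{\delta\sigma^+}\zeta\|v^+-w^*\|^2\Big).$$

Using $\hat H(\Lambda^+)\succeq2\delta I$ and $s^*H(\Lambda^+)[w^*]=H(\Lambda^+)[z^*]$, we obtain the counterpart of (20):

$$\begin{aligned}\ell_s(v^+,\Lambda^+)+s\rho(v^+)\le{}&f^*+(\Lambda^+)^Tc(z^*)-s^*\delta\|y-w^*\|^2\\&+\frac{s^*\delta}\zeta\big(\sigma\|v-w^*\|^2-\sigma^+\|v^+-w^*\|^2\big).\end{aligned}$$

Inequality (21) holds with $\ell_s$ in place of $\ell$.

Next, let $F(w)=H(\bar\Lambda)[w-w^*]$ and $l(w)=(2w-y)^TH(\bar\Lambda)y$. Since $H(\bar\Lambda)w^*=0$, we have $F(w)=l(w)+H(\bar\Lambda)[w-y]$ and $\ell_s(w,\bar\Lambda)-f^*=s\,l(w)$. By induction, $s_-\sigma\le\omega\le s_+\sigma$, so $\zeta s/\omega^+\le\tau$. The derivation of (22), with weights $\omega$ and $\zeta s$ in place of $\sigma$ and $\zeta$, gives

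$$\omega^+F(z^+)-\omega F(z)\le\zeta s\,l(v^+)+\tfrac12s\delta\sigma\|v^+-v\|^2 .$$

Define $U(\bar\Lambda)=\|\Lambda-\bar\Lambda\|^2+2\omega F(z)+2s^*\delta\sigma\|v-w^*\|^2$. Adding the three inequalities as in Appendix B yields

$$U^+(\bar\Lambda)\le U(\bar\Lambda)-\|\Lambda^+-\Lambda\|^2-s_-D+2\zeta(\Lambda^+)^Tc(z^*), \tag{27}$$

where $D$ is formed with $w^*$ in place of $z^*$.

Initially $U(\Lambda^*)\le\bar U$. A cut lowers it by at least $r^2$, and a short step by at least $r^2/4$, so there are at most $N$ of these. A full step multiplies $\sigma$ by $1+\tau/\chi$. Together with $2\alpha s_-\sigma_k\|z^k-w^*\|^2\le\bar U$, this proves (17).

*Scale and multipliers.* For large $k$, all steps are full, and $z^k,v^k,y^k$ are within $O(\sigma_k^{-1/2})$ of $w^*$. Choose $i\in\mathcal E$ with $a_i\ne0$. Its multiplier update gives

$$s_k\big(a_i/s^*+O(\sigma_k^{-1/2})\big)-a_i=O(1/\sigma_k).$$

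Hence $s_k-s^*=O(\sigma_k^{-1/2})$, and $\sqrt{s_k}\,z^k$ converges R-linearly to $\sqrt{s^*}\,w^*=\pm z^*$.

By (14), $s_k$ is eventually an interior point of $[s_-,s_+]$, so (26) gives $\phi(v^+)=0$. It follows that $H(\Lambda^{k+1})[w^*]=O(\sigma_k^{-1/2})$. Combined with (19), this gives $\|H(\Lambda^{k+1})w^*\|=O(\sigma_k^{-1/2})$. By (27), $(\Lambda^{k+1})^Tc(z^*)=O(1/\sigma_k)$.

Part 3 of Appendix D now applies with

$$\mathcal M=\{\Lambda\in\mathcal K:\ H(\Lambda)z^*=0,\ \Lambda^Tc(z^*)=0\},$$

using (27) in place of (12) and the bound $\omega\le s_+\sigma$. Thus $\Lambda^k$ converges R-linearly to some $\Lambda^\infty\in\mathcal M$ with $\hat H(\Lambda^\infty)\succ0$. Since $H(\Lambda^\infty)z^*=0$ and $z^*\notin g^\perp$, we have $H(\Lambda^\infty)\succeq0$, and (2) holds. ■

## REFERENCES

[1] C. Pei, C. Wan, R. Dai, and J. R. Rea, "A hybrid ADMM for six-degree-of-freedom entry trajectory optimization based on dual quaternions," *IEEE Trans. Aerosp. Electron. Syst.*, 2023, doi: 10.1109/TAES.2022.3223333.

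[2] K. Huang and N. D. Sidiropoulos, "Consensus-ADMM for general quadratically constrained quadratic programming," *IEEE Trans. Signal Process.*, vol. 64, no. 20, 2016.

[3] W. Gao, D. Goldfarb, and F. E. Curtis, "ADMM for multiaffine constrained optimization," *Optim. Methods Softw.*, vol. 35, no. 2, 2020.

[4] L. El Bourkhissi and I. Necoara, "Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints," 2023, arXiv:2301.08345.

[5] B. Liu, K. Deng, Z. Wang, and Z. Wen, "A fixed-penalty linearized augmented Lagrangian method with classical multiplier updates," 2026, arXiv:2608.19847.

[6] Y. Chao, M. Ciebielski, J. Etesami, and M. Khadiv, "Last-iterate convergence of ADMM on multi-affine quadratic equality constrained problem," 2026, arXiv:2603.11919.

[7] L. Vandenberghe and S. Boyd, "Semidefinite programming," *SIAM Rev.*, vol. 38, no. 1, 1996.

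[8] I. Waldspurger and A. Waters, "Rank optimality for the Burer–Monteiro factorization," *SIAM J. Optim.*, vol. 30, no. 3, 2020.

[9] L. Ding and B. Grimmer, "Revisiting spectral bundle methods: Primal-dual (sub)linear convergence rates," *SIAM J. Optim.*, vol. 33, no. 2, 2023.

[10] A. L. Wang and F. Kılınç-Karzan, "Accelerated first-order methods for a class of semidefinite programs," *Math. Program.*, vol. 209, 2025.

[11] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA, USA: Kluwer, 2004.

[12] Z. Zhang and G. Lan, "Solving convex smooth function constrained optimization is almost as easy as unconstrained smooth optimization," 2022, arXiv:2210.05807.

[13] T. S. Motzkin and I. J. Schoenberg, "The relaxation method for linear inequalities," *Can. J. Math.*, vol. 6, 1954.

[14] J. B. Lasserre, "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, vol. 11, no. 3, 2001.

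[15] J. Nie, "Optimality conditions and finite convergence of Lasserre's hierarchy," *Math. Program.*, vol. 146, 2014.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[17] K. Schmüdgen, "The K-moment problem for compact semi-algebraic sets," *Math. Ann.*, vol. 289, 1991.

[18] C. Scheiderer, "Sums of squares on real algebraic curves," *Math. Z.*, vol. 245, 2003.

[19] M. Marshall, "Representations of non-negative polynomials having finitely many zeros," *Ann. Fac. Sci. Toulouse Math.*, vol. 15, no. 3, 2006.
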